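# Approximating the Revenue–Sensing Frontier of For-Hire Vehicles from an Order Log, with No Loss in the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—In for-hire vehicle-enabled crowd sensing, a platform trades order revenue against a concave sensing utility, and it can move a vehicle only by giving it an order. We ask how much of the resulting Pareto frontier can be computed when the whole day is known and each order has a fixed start slot and route. We give two randomized polynomial-time algorithms. Their guarantees hold in expectation and do not depend on the horizon, the fleet size, or the city size. For any frontier point and any $0<\epsilon\le 1/2$, the first retains a $1-\epsilon$ share of the revenue and an $\epsilon/25$ share of the sensing utility. It also approximates every linear preference within $1/25$. The second retains $1-O(\epsilon)$ of both objectives when a grid's utility is linear in its first $\epsilon^{-6}$ vehicles. In contrast, if revenue must be exactly maximal, obtaining any constant share of the best sensing utility is NP-hard, for every nonzero sublinear utility. The main tools are two ways of rounding a fractional flow that respect unit capacities and control correlations in all time slots at once.**

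***Index Terms*—urban crowd sensing, order dispatch, approximation algorithms, dependent rounding**

## I. Introduction

*For-hire vehicles (FHVs)* collect urban data both while waiting and while carrying passengers. Sun et al. [1] model their dispatch with two objectives: the *gross merchandise volume (GMV)* of the served orders, and a *system sensing utility (SSU)* that is concave in the number of FHVs traversing each grid in each slot. They train one network to produce a policy for every preference between the two, aiming at the *convex coverage set (CCS)*.

Their experiments use a simulator built on recorded orders, which suggests a question that precedes learning. *Given the complete log of a day, can the revenue–sensing frontier be approximated efficiently, or does the guarantee have to deteriorate as the day grows longer?*

Maximizing GMV alone is a minimum-cost flow problem. SSU is harder because different trips overlap in the grids they sense. A linear program gives an optimal fractional dispatch, but the standard ways of rounding it fail for different reasons.

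Sampling routes independently [2] spreads the fleet well, but gives some orders to several FHVs. An FHV that loses an order is in the wrong place for the rest of its route. One can repair this by splitting the sample into feasible dispatches. On a network with $m$ arcs, the standard congestion bound then yields a share of order $\log\log m/\log m$, which vanishes on long days.

Rounding along cycles, as in [3], never assigns an order twice. However, a cycle may move back and forth in time and cross the same grid and slot repeatedly. That grid then receives many FHVs with small probability, and none otherwise.

We show that the horizon need not cost anything. Our contributions, all for centralized dispatch on a known log, are as follows.

- We round any fractional dispatch so that it keeps, in expectation, $1-\epsilon$ of its GMV and $\epsilon/25$ of its utility in every grid and slot. The same method approximates the optimum of every preference within $1/25$ (Theorem 1 and Corollary 1). We know of no earlier constant-factor guarantee for this problem.
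- We keep $1-O(\epsilon)$ of the GMV, and of the utility wherever the fractional load is at least $\epsilon^{-6}$. This threshold has no logarithmic dependence on the instance, and every order still has capacity one (Theorem 2).
- We show that some revenue loss is necessary for any constant sensing share, unless P = NP. We also show that a polynomial dependence on $\epsilon$ is unavoidable in both rounding results, in the second case under a complexity assumption (Theorem 3).

## II. Preliminaries

### A. System Overview

There are $N$ FHVs with known initial positions, a set of grids, and slots $1,\dots,T$. An *order log* lists the following for each order $j$:

- its start slot $t_j$ and the grids from which it can be selected;
- its price $p_j\ge0$;
- its destination $d_j$, reached at the start of a slot $t'_j\in(t_j,T+1]$;
- the grids that the trip traverses in each slot of $[t_j,t'_j)$.

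An idle FHV either stays in its grid or selects an available order. A *dispatch* specifies these choices for the whole day and serves each order at most once.

### B. Problem Description

We call a pair $(g,t)$ a *cell*. Let $N_{g,t}$ count the FHVs, idle or on service, that traverse grid $g$ in slot $t$.

**Definition 1** (GMV and SSU [1]). *The GMV of a dispatch is the total price of its orders. Its SSU is $\sum_{g,t}\alpha_g f(N_{g,t})$, where $\alpha_g\ge0$.*

Throughout, $f$ is nondecreasing and concave, satisfies $f(0)=0$, and is interpolated linearly between integers. Examples are $\ln(1+n)$ and the quota utility $\min(n,\ell)$. Our guarantees hold order by order and cell by cell, so they also cover discounting and time-dependent weights. All data are rational, and the input size counts $N$ and $T$ in unary.

**Definition 2** (Frontier Approximation). *A target $(\rho,\sigma)$ is attainable if some random dispatch has expected GMV at least $\rho$ and expected SSU at least $\sigma$. An $(a,b)$-approximation receives an attainable target and samples a dispatch with expected GMV at least $a\rho$ and expected SSU at least $b\sigma$.*

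## III. Formulation

We represent the log by an acyclic network with the following elements.

- **Nodes:** There is a node $(g,t)$ of time $t$ for each $1\le t\le T+1$, and a node $j$ of time $t_j$ for each order. The source has time $1$ and the sink has time $T+1$.
- **Order arcs:** Each eligible $(g,t_j)$ has an arc to $j$. The *trip arc* $j\to(d_j,t'_j)$ has capacity $1$ and price $p_j$.
- **Other arcs:** There are waiting arcs $(g,t)\to(g,t+1)$, and arcs from each $(g,T+1)$ to the sink. If some FHVs start in $g$, an arc from the source to $(g,1)$ has their number as its capacity. Unspecified capacities are $N$.
- **Layers:** For $1\le t\le T$, the layer $E_t$ consists of the arcs from a node of time at most $t$ to a node of time greater than $t$. Every source–sink path uses exactly one arc of $E_t$.
- **Cells:** The set $S_{g,t}\subseteq E_t$ consists of the waiting arc at $(g,t)$ and the trip arcs that traverse $g$ in slot $t$.

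A *flow* is a nonnegative source–sink flow within these capacities. Write $x(S)=\sum_{e\in S}x_e$. The GMV of a flow is its total price, and its SSU is $\sum_{g,t}\alpha_g f(x(S_{g,t}))$.

Every dispatch is an integral flow. Conversely, an integral flow gives a dispatch in which unused FHVs stay idle, which can only raise the SSU.

We merge the source and the sink into a *root*, so that flows become circulations. In general, a *circulation* may have negative entries and has no capacities.

## IV. Solution Method

### A. Method Overview

We solve a linear program over flows and round its solution. Both rounding methods use the following standard primitive (cf. [3]). Given a rational circulation $z$, one can sample in polynomial time an integral circulation $\mathrm{Round}(z)$ with mean $z$, whose entry on each arc $e$ is $\lfloor z_e\rfloor$ or $\lceil z_e\rceil$. Indeed, the nonintegral arcs contain an undirected cycle, and a mean-zero push around it makes one more arc integral.

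The first method rounds one binary digit at a time. At digit $i$, it deals the routes into $L_i$ random classes and rounds the classes independently. This adds at most $L_i2^{-i}$ to the load of an arc, and multiplies the bound on pair correlations by $1+1/L_i$. When $L_i$ grows like $2^{i/2}$, both effects stay bounded over all digits.

The second method repeatedly mixes a small part of a fresh sample into the current dispatch. It makes a few whole routes optional and uses them to cut long alternating cycles into pieces. The first method then chooses which pieces to apply.

### B. Class Rounding

We state the first method in a form that serves both uses. Consider a digraph with a set $A$ of *tracked* arcs. Suppose that a fixed procedure writes each integral circulation $y$ that is nonnegative on $A$ as a sum of integral circulations, each nonnegative on $A$. We call the summands *atoms*. The procedure must run in time polynomial in its input size and $y(A)$.

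A set $S\subseteq A$ is *thin* if every atom has total at most $1$ on $S$. In the dispatch network, all arcs are tracked and the atoms are source–sink paths, so every subset of a layer is thin.

**Algorithm 1: Class Rounding**

*Input:* a circulation $x$ that is nonnegative on $A$, a parameter $\epsilon=2^{-s-1}$ with integer $s\ge0$, and $\zeta\in(0,1]$.

1. Set $L_i=1$ for $i\le s$, and $L_i=2^{\lfloor(i-s-1)/2\rfloor}$ for $i>s$.
2. Take the least integer $k\ge0$ with $2^k\ge|A|/\zeta$, and set $y_k=\mathrm{Round}(2^kx)$.
3. For $i=k,\dots,1$:
   - Split $y_i$ into atoms. Put each atom in one of $L_i$ classes, independently and uniformly. Let $y^c$ be the sum of class $c$.
   - Set $y_{i-1}=\sum_c\mathrm{Round}(y^c/2)$, using independent calls.
4. Return $Y=y_0$.

**Lemma 1.** *Algorithm 1 runs in time polynomial in the input size, $x(A)$, and $1/\zeta$. Its output is an integral circulation that is nonnegative on $A$, with $\mathbb E Y=x$ and $|Y_e-x_e|<1+\epsilon$ on every arc. For every thin set $S$,*
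$$\mathbb E\big[Y(S)(Y(S)-1)\big]\le\frac{11.4}{\epsilon}\,x(S)\big(x(S)+\zeta\big).$$

### C. Crossover

**Algorithm 2: Crossover**

*Input:* integral flows $Y,Z$ and parameters $0<\eta\le\delta\le1/4$.

1. Split $Y$ into source–sink paths. Give each path its own *old copy* of every arc it uses. Create $(Z_e-Y_e)_+$ *new copies* of each arc $e$, and declare $(Y_e-Z_e)_+$ of its old copies *surplus*.
2. Orient new copies forward and surplus copies backward. They represent the circulation $Z-Y$, so they can be partitioned into directed cycles. Fix such a partition.
3. Mark each path independently with probability $\eta$. Its copies are then *marked*. Let $Y^M$ be the sum of the marked paths.
4. Delete the marked copies from the cycles, and also cut the cycles at the root. Call the remaining nonempty segments and uncut cycles *pieces*. Let $\chi_P$ be the signed arc vector of a piece $P$.
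5. Build a digraph $H$ on the root and the nodes of the marked paths. Its arcs are the marked copies, in their original direction, and one arc per piece, from its first node to its last. An uncut cycle becomes a loop at the root.
6. Give value $\delta$ to each piece arc, $1/2-\delta$ to each marked surplus copy, and $1/2$ to every other marked copy. Round this vector to $\xi$ by Algorithm 1, with $\epsilon=1/4$, $\zeta=\delta$, and the piece arcs tracked.
7. Return $Y'=Y-Y^M+\sum_{a\text{ marked}}\xi_a\mathbf 1_{e(a)}+\sum_P\xi_P\chi_P$, where $a$ is a copy of the arc $e(a)$.

To define the atoms in line 6, fix an undirected spanning tree of $H$ made of marked copies. One exists because every marked path passes through the root. Each unit on a piece arc gives one atom, namely that arc's fundamental cycle. What remains is supported on marked copies and forms one more atom. Hence *every* set of piece arcs is thin.

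**Lemma 2.** *The output $Y'$ is an integral flow with $\mathbb EY'=(1-\delta-\eta/2)Y+\delta Z$. For every subset $S$ of a layer, with $W=Y(S)+Z(S)$,*
$$\operatorname{Var}Y'(S)\le300\,\delta^2W^2+10\,\delta W/\eta.$$

### D. Approximation Analysis

We now state the two main results. The appendix contains the proofs of all lemmas and theorems.

**Theorem 1.** *Given a flow $x$ and $0<\epsilon\le1/2$, one can sample in polynomial time an integral flow $Y$ such that $\mathbb EY=\theta x$ for some $\theta\in[1-\epsilon,1]$, and*
$$\mathbb Ef(Y(S))\ge\frac{\epsilon}{25}\,f(x(S))$$
*for every subset $S$ of a layer. If $1/\epsilon$ is a power of two, the factor improves to $2\epsilon/25$.*

Repeated crossovers make the loss small wherever the load is large.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a flow $x$ and $0<\epsilon\le1/2$, one can sample, in time polynomial in the input size and $1/\epsilon$, an integral flow $Y$ such that $\mathbb EY=\theta x$ for some $\theta\in[1-C\epsilon,1]$, and*
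$$\operatorname{Var}Y(S)\le C\big(\epsilon^2x(S)^2+\epsilon^{-4}x(S)\big)$$
*for every subset $S$ of a layer. Moreover,*
$$\mathbb Ef(Y(S))\ge(1-C\epsilon)f(x(S))$$
*whenever $x(S)\ge\epsilon^{-6}$ or $f$ is linear on $[0,\epsilon^{-6}]$.*

Neither rounding procedure looks at $f$, the weights, or the cells.

**Corollary 1.** *For every $0<\epsilon\le1/2$, the frontier of an order log has a polynomial-time $(1-\epsilon,\epsilon/25)$-approximation. For every preference $w_1,w_2\ge0$, one can obtain in expectation at least $1/25$ of the optimum of $w_1\mathrm{GMV}+w_2\mathrm{SSU}$. If $f$ is linear on $[0,\epsilon^{-6}]$, all three factors can instead be taken to be $1-C\epsilon$, in time also polynomial in $1/\epsilon$.*

*Proof.* Suppose that a random dispatch attains $(\rho,\sigma)$. By Jensen's inequality, its mean flow also meets both targets. Since $f$ is concave and piecewise linear, a linear program finds a flow that does so. Likewise, a linear program maximizes $w_1\mathrm{GMV}+w_2\mathrm{SSU}$ over flows. Apply Theorem 1 to the resulting flow, with $\epsilon=1/2$ for the weighted objective, or apply Theorem 2. □

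### E. Hardness Analysis

The next theorem shows why the two results take these forms.

**Theorem 3.** *Fix $f$ with $f(1)>0$ and $f(n)/n\to0$. The following statements hold for logs with unit prices and only one grid of nonzero weight.*

*(a) For every constant $c>0$, it is NP-hard to approximate within a factor $c$ the largest SSU among dispatches of maximum GMV.*

*(b) Even when GMV is ignored, it is NP-hard to approximate the largest SSU within any constant factor above $\inf_{n\ge1}\mathbb Ef(\mathrm{Poisson}(n))/f(n)$.*

*(c) For $f(n)=\min(n,1)$ and every $0<\epsilon\le1/2$, there are a log and a flow $x$ such that any random dispatch keeping $1-\epsilon$ of the GMV of $x$ keeps at most $9\sqrt\epsilon$ of its SSU, both in expectation.*

Part (b) is a direct transfer of a theorem of Barman, Fawzi, and Fermé [4]. For the quota utility $\min(n,\ell)$, its threshold is $1-\ell^\ell e^{-\ell}/\ell!=1-\Theta(\ell^{-1/2})$. An efficient $1-O(\epsilon)$ guarantee therefore requires $\ell=\Omega(\epsilon^{-2})$, unless NP = RP.

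For a large fixed quota, the results give a sharp contrast. One can efficiently keep 99% of both objectives at every frontier point, but keeping 100% of the GMV and 1% of the SSU is NP-hard.

## V. Discussion of Usage

The two usage scenarios of [1] behave differently. In the *GMV no-less-than* scenario, the platform can maximize SSU over flows that meet its threshold and then round. It gives up an arbitrarily small fixed share of the expected GMV and obtains a constant share of the best SSU. In the *prefer GMV* scenario, maximizing GMV is easy, but Theorem 3(a) shows that breaking ties well for sensing is hard.

No online policy under the same dispatch rules can beat the hindsight optimum on a logged day. Corollary 1 therefore shows that the linear program is a benchmark for learned policies whose distance from the hindsight optimum does not grow with the day.

Our algorithms are offline and centralized. They also require fixed start slots, so they do not cover the three-slot waiting allowance in the simulator of [1]. We report no experiments.

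## VI. Related Work

The objectives and the CCS viewpoint come from [1]. Ji et al. [5] survey optimization for drive-by sensing, including greedy approximations for selecting vehicles with given trajectories. Dai and Han [6] optimize a sensing score with diminishing returns by scheduling buses on a time-expanded network. Our concern is the worst-case approximation ratio when trajectories must be assembled from exclusive orders.

Barman et al. [4] determine the approximability of concave coverage under a cardinality or matroid constraint. The closest rounding result is due to Chekuri, Vondrák, and Zenklusen [7]. They obtain $1-\epsilon$ of the marginals, together with exponential concentration, for matchings and matroid intersections. Our crossover borrows the idea of merging two solutions along short alternating pieces from that work and from Arora, Frieze, and Kaplan [8]. In a matching, one cuts a cycle by dropping an edge. Here, dropping an arc breaks a whole route, so the cuts in all slots must share the same few optional routes. Class rounding makes this sharing feasible. We obtain second-moment bounds within layers, rather than exponential tails for all linear functions.

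Digit-by-digit rounding is classical [9], [10]. To our knowledge, the growing random classes of Algorithm 1 and the resulting horizon-independent bounds are new.

Chekuri et al. [11] prove nearly logarithmic hardness for submodular maximization over bipartite perfect matchings, through submodular orienteering and under assumptions stronger than P ≠ NP. Theorem 3(a) uses the same connection between paths and matchings, with a recursion in the style of Halperin and Krauthgamer [12]. We include its proof to cover every nonzero sublinear $f$ under P ≠ NP.

## VII. Conclusion

On a known log with fixed start slots and routes, the revenue–sensing frontier can be approximated within constants that do not depend on the length of the day. With large sensing quotas, it can be approximated almost exactly. Two quantitative gaps remain. The sensing share that rounding can guarantee at revenue loss $\epsilon$ lies between $\Omega(\epsilon)$ and $O(\sqrt\epsilon)$. The quota needed for an efficient $1-O(\epsilon)$ guarantee lies between $\Omega(\epsilon^{-2})$ and $\epsilon^{-6}$, unless NP = RP.

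## Appendix

## VIII. Proof of Lemma 1

Each step preserves flow conservation and satisfies $\mathbb E[y_{i-1}\mid y_i]=y_i/2$. Thus $Y$ is an integral circulation with mean $x$. On a tracked arc, $y^c_e$ is a nonnegative integer, so
$$0\le\mathrm{Round}(y^c/2)_e\le\lceil y^c_e/2\rceil\le y^c_e.\tag{1}$$
Hence all $y_i$ are nonnegative on $A$, and $y_i(A)\le2^kx(A)+|A|$. Together with $L_i\le2^k$ for $i\le k$, this gives the running time.

Rounding one class changes each entry by at most $1/2$. Therefore $2^{-(i-1)}y_{i-1}$ and $2^{-i}y_i$ differ by at most $L_i2^{-i}$ on each arc. The initial error is less than $2^{-k}\le\sum_{i>k}L_i2^{-i}$. It follows that
$$|Y_e-x_e|<\sum_{i\ge1}L_i2^{-i}=1-2^{-s}+2^{-s}\sum_{j\ge0}2^j\cdot\tfrac34\cdot4^{-j}=1+\epsilon.$$

Now fix a thin set $S$, and condition on $y_i$ and its atoms. Exactly $n=y_i(S)$ atoms have value $1$ on $S$. Let $n_c$ of them fall in class $c$. Put $n'_c=\mathrm{Round}(y^c/2)(S)$ and $n'=\sum_cn'_c$.

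Given the classes, the variables $n'_c$ are independent with means $n_c/2$. By (1), they satisfy $0\le n'_c\le n_c$. Thus
$$\mathbb E[n'(n'-1)\mid\text{classes}]\le\frac12\sum_cn_c(n_c-1)+\frac14\sum_{c\ne d}n_cn_d.$$
Two distinct atoms share a class with probability $1/L_i$. Averaging over the classes gives
$$\mathbb E[n'(n'-1)]\le\frac{n(n-1)}4\Big(1+\frac1{L_i}\Big).\tag{2}$$

Initially, $y_k(S)\le2^k(x(S)+\zeta)$, so $\mathbb E\,y_k(S)^2\le4^kx(S)(x(S)+\zeta)$. Iterating (2) completes the proof, because
$$\prod_{i\ge1}\Big(1+\frac1{L_i}\Big)=2^s\prod_{j\ge0}(1+2^{-j})^2<2^s\cdot4.77^2<\frac{11.4}{\epsilon}.\qquad\square$$

## IX. Proof of Theorem 1

Rounding $\epsilon$ down to a power of two changes it by less than a factor of two. It therefore suffices to prove the last sentence of the theorem.

Apply Algorithm 1 to $(1-\epsilon)x$, with paths as atoms and $\zeta=1/228$. An arc of integer capacity $u\ge1$ receives
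$$0\le Y_e<(1-\epsilon)u+1+\epsilon\le u+1.$$
Hence $Y$ is an integral flow with mean $(1-\epsilon)x$.

All loads within a layer lie in $[0,N]$. On this interval, $f$ is a nonnegative combination of functions $\min(\cdot,\ell)$ with integers $\ell\ge1$. It suffices to treat one such function.

Let $z=x(S)$, which we may assume is positive. Put $n=Y(S)$, $\mu=(1-\epsilon)z$, and $\Pi=11.4/\epsilon$. For integers $n\ge1$, we have $\min(n,\ell)\ge n\ell/(\ell+n-1)$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\mathbb E\min(n,\ell)\ge\frac{\ell\mu^2}{\mathbb E[n(\ell+n-1)]}\ge\frac{\ell\mu}{\ell+\Pi\zeta+\Pi\mu}=\frac{\ell z}{(\ell+\Pi\zeta)/(1-\epsilon)+\Pi z}.$$
Here $(\ell+\Pi\zeta)/(1-\epsilon)\le2\ell+0.1/\epsilon\le1.1\ell/\epsilon$. The last denominator is thus at most $12.5\max(z,\ell)/\epsilon$, and
$$\mathbb E\min(n,\ell)\ge\frac{2\epsilon}{25}\min(z,\ell).\qquad\square$$

## X. Proof of Lemma 2

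*Feasibility and mean.* Map vectors on $H$ linearly to vectors on the dispatch network, sending a marked copy $a$ to $\mathbf 1_{e(a)}$ and a piece arc $P$ to $\chi_P$. This map preserves the net outflow at every node. The vector in line 6 maps to $Y^M/2+\delta(Z-Y)$, so it is a circulation on $H$, and Lemma 1 applies.

Consequently, $Y'$ is an integral circulation, with mean $Y-Y^M/2+\delta(Z-Y)$ given the marks. Since $\mathbb EY^M=\eta Y$, its mean is as claimed.

By Lemma 1, rounding changes each entry by less than $5/4$. Marked copies start in $[1/4,1/2]$, so they end in $\{0,1\}$. Piece arcs start at $\delta\le1/4$ and remain nonnegative, so they also end in $\{0,1\}$.

Each copy now contributes $0$ or $1$ to $Y'$:

- a marked copy $a$ contributes $\xi_a$;
- a new copy in a piece $P$ contributes $\xi_P$;
- an unmarked surplus copy in a piece $P$ contributes $1-\xi_P$;
- every other copy contributes $1$.

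Arc $e$ has $\max(Y_e,Z_e)$ copies. Thus $0\le Y'_e\le\max(Y_e,Z_e)$, and $Y'$ is a flow.

*Size of the pieces.* Fix $S\subseteq E_t$, and let $n_P$ count the copies of arcs of $S$ in piece $P$. Then $\sum_Pn_P\le W$.

Take a copy $a$ of an arc of $S$ on one of the cycles. Follow the cycle from $a$ in either direction, stopping at the root or on returning to $a$. Crossings of $E_t$ alternate between forward and backward, so the first $j$ further copies of arcs of $E_t$ include at least $\lfloor j/2\rfloor$ surplus copies.

These surplus copies belong to distinct paths, since each path crosses $E_t$ once. The cycles were fixed before the marking, so all these copies are unmarked with probability at most $(1-\eta)^{\lfloor j/2\rfloor}$. The expected number of copies of arcs of $E_t$ that share a piece with $a$ is therefore at most
$$1+2\sum_{j\ge1}(1-\eta)^{\lfloor j/2\rfloor}\le\frac4\eta.$$
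Summing over the at most $W$ choices of $a$ yields
$$\mathbb E\sum_Pn_P^2\le4W/\eta.\tag{3}$$

*Variance.* Condition on the marks. Each pair of distinct piece arcs is thin, so Lemma 1 gives
$$2\,\mathbb E[\xi_P\xi_{P'}]\le45.6\cdot2\delta\cdot3\delta,$$
and hence $\mathbb E[\xi_P\xi_{P'}]\le137\delta^2$. Also $\mathbb E\xi_P^2=\delta$. Averaging over the marks and using (3),
$$\mathbb E\Big(\sum_P\xi_Pn_P\Big)^2\le4\delta W/\eta+137\delta^2W^2.$$

Let $h$ count the marked copies of arcs of $S$. It is binomial with parameters $Y(S)$ and $\eta$, so
$$\mathbb Eh^2\le\eta^2W^2+\eta W\le\delta^2W^2+\delta W/\eta.$$
Finally, $|Y'(S)-Y(S)|\le\sum_P\xi_Pn_P+h$. Thus
$$\operatorname{Var}Y'(S)\le\mathbb E\big(Y'(S)-Y(S)\big)^2\le276\,\delta^2W^2+10\,\delta W/\eta.\qquad\square$$

## XI. Proof of Theorem 2

All implicit constants in this proof are absolute. For $\epsilon>1/16$, the zero flow satisfies the theorem once $C\ge16$. Otherwise, round $\epsilon$ up to a power of two. This lowers $\epsilon^{-6}$ and affects only the constant $C$.

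Set $\delta=\epsilon^3$, $\eta=2\epsilon\delta$, and $R=\lceil\delta^{-1}\ln(1/\epsilon)\rceil$. Draw $Z_1,\dots,Z_R$ independently by applying Algorithm 1 to $(1-\epsilon)x$ with $\zeta=1$. They are integral flows, as in Section IX. Define
$$Y_0=0,\qquad Y_r=\mathrm{Crossover}(Y_{r-1},Z_r),$$
and return $Y=Y_R$. This takes polynomial time, and every $Y_r$ is an integral flow by Lemma 2.

*Mean.* Put $\beta=1-(1+\epsilon)\delta$. Lemma 2 gives
$$\mathbb EY_r=\theta_rx,\qquad\theta_r=(1-\beta^r)\,\frac{1-\epsilon}{1+\epsilon}\le1.$$
Since $\beta^R\le\epsilon$, we have $\theta_R\ge1-3\epsilon$.

*Variance.* Fix a subset $S$ of a layer. Put $z=x(S)$, $v_r=\operatorname{Var}Y_r(S)$, and $q=\mathbb EZ_1(S)^2$. Lemma 1 gives $q\le12(z^2+z)/\epsilon$.

For $W=Y_r(S)+Z_{r+1}(S)$, we have $\mathbb EW\le2z$ and $\mathbb EW^2\le2(v_r+z^2+q)$. The flows $Y_r$ and $Z_{r+1}$ are independent. By the law of total variance and Lemma 2,
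$$\begin{aligned}v_{r+1}&\le\beta^2v_r+\delta^2q+600\delta^2(v_r+z^2+q)+10z/\epsilon\\&\le(1-\delta/2)v_r+O\big((\delta^2z^2+z)/\epsilon\big).\end{aligned}$$
The second line uses $\beta^2\le1-\delta$ and $\delta\le1/4096$. Since $v_0=0$,
$$v_R=O\big(\delta z^2/\epsilon+z/(\epsilon\delta)\big)=O(\epsilon^2z^2+\epsilon^{-4}z).\tag{4}$$

*Utility.* Put $n=Y(S)$, $\mu=\theta_Rz$, and $n_0=\epsilon^{-6}$. As before, it suffices to treat the functions $\min(\cdot,\ell)$. If $f$ is linear on $[0,n_0]$, only $\ell\ge n_0$ is needed.

Suppose first that $z\ge n_0/2$. Then (4) gives $v_R=O(\epsilon^2z^2)$, so
$$\mathbb E\min(n,z)\ge\mu-\mathbb E|n-\mu|\ge(1-O(\epsilon))z.$$
The claim follows for every $\ell$, because $\min(n,\ell)\ge\min(n,z)\min(z,\ell)/z$.

In the remaining case, $z<n_0/2$ and $\ell\ge n_0$. Then
$$(n-\ell)_+\le\frac{(n-\mu)^2}{4(\ell-\mu)}\le\frac{(n-\mu)^2}{2n_0}.$$
By (4), the right side has expectation $O(\epsilon^2z)$. Hence
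$$\mathbb E\min(n,\ell)=\mu-\mathbb E(n-\ell)_+\ge(1-O(\epsilon))z.\qquad\square$$

## XII. Proof of Theorem 3

*From paths to logs.* Let $D$ be an acyclic multigraph with a unique start node and a unique end node, in which each arc carries a label from $\{1,\dots,T-1\}$. Build a log with unit prices as follows.

- Create a grid $v$ holding one FHV for each node $v$ other than the end. Create a grid $v'$ for each node other than the start. One further grid $g^*$ has weight $1$, and all other weights are $0$.
- For each arc $(v,u)$, create an order available only from $v$ in slot $1$. It reaches $u'$ at the start of slot $T$, and traverses $g^*$ exactly in the slot given by its label.
- For each inner node $v$, create a similar order from $v$ to $v'$ that avoids $g^*$.
- In slot $T$, each grid $v'$ offers one order, available only there, that avoids $g^*$.

The GMV is at most $2N$. Equality requires the slot-$1$ orders to form a perfect matching between the grids $v$ and the grids $v'$, and every such matching allows equality.

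In such a matching, the selected arcs of $D$ leave the start once, enter the end once, and are balanced at each inner node. Since $D$ is acyclic, they form a single start–end path. Conversely, every start–end path extends to a perfect matching by using the orders $v\to v'$. The resulting SSU is the sum, over labels, of $f$ applied to the number of times the path carries that label.

*Proof of (a).* We use Feige's hardness theorem [13], in the form recorded in [14, Section 2]. For all fixed $B,\tau>0$, given an integer $k$ and a family of equal-size subsets of a universe $U$, it is NP-hard to distinguish the following cases.

- **Yes:** Some $k$ sets partition $U$.
- **No:** Any $l\le Bk$ sets cover at most a $1-(1-1/k)^l+\tau$ fraction of $U$.

We may assume that $k\ge2$ and that the sets have size $|U|/k$. Choose an integer $B\ge2$ with $(2/B)f(B/2)<cf(1)$, and put $\tau=4^{-B}/2$. In the No case, any $Bk$ or fewer sets then miss at least a $\tau$ fraction of $U$. Choose a constant $d$ with $(1-\tau)^d\le1/B$.

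Let $D_0$ be one arc labeled by the empty word. The graph $D_i$ consists of $k$ stages in series, each with one parallel branch per set. The branch of a set is a series of copies of $D_{i-1}$, one for each element $u$ of the set, with $u$ prepended to all labels in that copy.

The graph $D_d$ has polynomial size and its labels are the words of $U^d$. Identify these words with slots and build the log above. In the Yes case, using the partition at every level gives a path carrying each word once. Its SSU is $|U|^df(1)$.

In the No case, fix a path and draw a uniform word $u_1\cdots u_d$. Let $m_i$ count the copies of $D_{d-i}$ with prefix $u_1\cdots u_i$ that the path traverses. In these copies the path chooses $km_i$ sets, counted with repetition, and $m_{i+1}$ of them contain $u_{i+1}$.

Each set contains $u_{i+1}$ with probability $1/k$. Thus $(m_i)$ is a nonnegative martingale with $m_0=1$, and it ever exceeds $B$ with probability at most $1/B$. While $1\le m_i\le B$, the next step takes it to the absorbing value $0$ with probability at least $\tau$. Hence
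$$p:=\Pr[m_d>0]\le1/B+(1-\tau)^d\le2/B.$$
Since $\mathbb Em_d=1$ and $f(z)/z$ is nonincreasing, Jensen's inequality gives
$$\mathbb Ef(m_d)\le pf(1/p)\le(2/B)f(B/2)<cf(1).$$
Every dispatch of maximum GMV therefore has SSU below $c|U|^df(1)$.

*Proof of (b).* By [4, Theorem 4], the stated hardness holds for choosing $k$ sets from a family so as to maximize $\sum_uf(\text{number of chosen sets containing }u)$. Put $k$ FHVs in one grid of weight zero, and create one slot per element. For each set, create a day-long order that traverses $g^*$ exactly in the slots of its elements. The two optimization problems coincide.

*Proof of (c).* Put $k=\lceil\epsilon^{-1/2}\rceil$. Let $D$ consist of $k$ internally disjoint start–end paths with $k$ arcs each, where all arcs of the $i$th path have label $i$. The associated log has $N\le k^2$ FHVs. The average $x$ of its $k$ dispatches of maximum GMV has GMV $2N$ and SSU $k$.

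Consider a dispatch with GMV $2N-h$. At most $h$ FHVs serve fewer than two orders. Call them *deficient*. They cover at most $h$ labels.

The slot-$1$ orders of the other FHVs form a matching. Their arcs in $D$ therefore form disjoint paths, each carrying a single label. At most one of these paths reaches the end node. If one stops at an inner node $u$, then $u'$ is already matched and the FHV of $u$ does not continue the path, so that FHV is deficient. Thus the dispatch covers at most $2h+1$ labels.

Keeping $1-\epsilon$ of the GMV means $\mathbb Eh\le2\epsilon k^2$. The expected SSU share is then at most
$$\frac{1+4\epsilon k^2}{k}\le9\sqrt\epsilon.\qquad\square$$
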